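# A SECOND-MOMENT PROOF OF THE RANK-ADAPTIVE CHI-SQUARE LIMIT FOR MARTINGALE MMD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Martingale maximum mean discrepancy statistics at several diffusion scales can be combined into a chi-square test even when their covariance is singular. We give a short, self-contained proof of this theorem, including its covariance rate and rank consistency. Resampling the $j$th observation moves the observed quadratic variation by $O(j^{-1/2})$ in $L^2$, so the Efron–Stein inequality gives the covariance rate from second moments alone. The increments lie in the range of the limiting covariance, so the thresholded pseudoinverse reduces to an ordinary inverse. The proof needs no fourth-moment bound, predictable variation or eigenspace perturbation theory. It also removes the rate condition on the threshold under the null and weakens it under local alternatives.

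## 1 INTRODUCTION

Suppose two weather stations record wind direction only as north, east, south or west. A diffusion kernel on the circle takes three values on such data, and an additive constant cancels from a two-sample contrast. However many diffusion times are used, the contrasts are therefore linear combinations of two functions. With three or more times their covariance is singular, and its sample version satisfies the same linear relations exactly. A multiscale test of $H_0:P=Q$ must allow for this redundancy.

The maximum mean discrepancy (MMD) measures the distance between kernel mean embeddings (Gretton et al., 2012). Chatterjee and Ramdas (2026) introduced a martingale version and proved its Gaussian null limit under fourth-moment conditions, using a Berry–Esseen bound of Fan and Shao (2018). They also state a full-rank chi-square limit, for which they point to their single-kernel estimates and the martingale central limit theorem. Li et al. (2026) obtain strong Gaussian approximations and time-uniform confidence ellipsoids for row-normalized degenerate kernels. We have not examined their proofs, and we need no strong approximation.

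Our subject is the rank-adaptive null limit of Anonymous (2026, Theorem 3.4), which allows singular covariance and gives a rate for its estimation. The original proof bounds fourth moments of Hilbert-valued sums, computes covariances between conditional variances, and uses a second martingale to pass from predictable to observed variation. It then controls the pseudoinverse through Weyl's inequality, the Davis–Kahan theorem and a resolvent identity.

The tools that replace these steps are classical. The resampling inequality is due to Efron and Stein (1981) and Steele (1986), and Chatterjee (2008) uses it for normal approximation. A recent graph-based martingale test applies it to each conditional variance separately (arXiv:2612.40900). The central limit theorem in terms of observed squares is due to McLeish (1974). For Wald statistics, Andrews (1987) identified the role of matching estimated and true ranks, and Andrews and Guggenberger (2019) work on the range of a singular sample covariance. Eigenvalue thresholds and regularizing spectral functions appear in Lütkepohl and Burda (1997) and Dufour and Valéry (2011).

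We apply the resampling inequality once, to the whole observed variation matrix, and then restrict that matrix to the range of the population covariance. Section 2 defines the statistic and Section 3 states the results. Appendix A reproves the two classical probability tools, and Appendix B contains the entire proof of the main theorem. Appendices C and D recover the local-power and efficiency theorems of Anonymous (2026); the main proof does not depend on them.

## 2 METHODOLOGY

### 2.1 KERNELS AND CONTRASTS

Write $|\cdot|$ for the Euclidean norm of a vector or the Frobenius norm of a matrix, and $\|W\|_2=(\mathbb E|W|^2)^{1/2}$. The Frobenius norm dominates the operator norm.

Fix kernels $k_\ell(x,y)=\langle\Phi_\ell(x),\Phi_\ell(y)\rangle$, $1\le\ell\le L$, where each $\Phi_\ell$ is a bounded measurable map into a separable real Hilbert space. This covers the setting of Anonymous (2026). There, $k$ is a continuous positive definite kernel on a closed connected Riemannian manifold with heat kernel $p_t$ and normalized volume $\mathfrak m$. The diffused kernel at time $t_\ell$ has the bounded feature map
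$$\Phi_\ell(x)=\int p_{t_\ell}(x,u)\,k(u,\cdot)\,\mathfrak m(\mathrm du),$$
read as $k(x,\cdot)$ when $t_\ell=0$.

Let $Z_i=(X_i,Y_i)$, $1\le i\le n$, be independent with law $P\otimes Q$, and put $\mathcal F_i=\sigma(Z_1,\dots,Z_i)$. For $z=(x,y)$ define
$$\zeta_\ell(z)=\Phi_\ell(x)-\Phi_\ell(y),\qquad h(z,z')=\big(\langle\zeta_\ell(z),\zeta_\ell(z')\rangle\big)_{\ell\le L}\in\mathbb R^L .$$
The contrast $h$ is symmetric, and $|h|\le K$ for some constant $K$. Under $H_0$ every $\zeta_\ell(Z_1)$ is centered, so $h$ is degenerate:
$$\mathbb E\,h(z,Z_1)=0\quad\text{for every }z.\tag{1}$$

### 2.2 RANK-ADAPTIVE STATISTIC

For $2\le i\le n$, set
$$D_i=\frac1{i-1}\sum_{j<i}h(Z_i,Z_j),\qquad S_n=\sum_{i=2}^nD_i,\qquad \widehat\Sigma_n=\sum_{i=2}^nD_iD_i^\top,\qquad \widehat G_n=\frac{\widehat\Sigma_n}{\log n}.$$
For a positive semidefinite matrix with spectral decomposition $B=\sum_j\mu_ju_ju_j^\top$ and a cutoff $\kappa\ge0$, put $B^+_\kappa=\sum_{\mu_j>\kappa}\mu_j^{-1}u_ju_j^\top$. Thus $B^+=B_0^+$ is the Moore–Penrose inverse. Given deterministic cutoffs $\kappa_n\ge0$, let $\widehat r_n$ count the eigenvalues of $\widehat G_n$ above $\kappa_n$, and let
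$$Q_n^{\mathrm{RA}}=\frac{S_n^\top(\widehat G_n)^+_{\kappa_n}S_n}{\log n}.$$
The test rejects when $\widehat r_n\ge1$ and $Q_n^{\mathrm{RA}}>\chi^2_{\widehat r_n,1-\alpha}$.

## 3 THEORETICAL RESULTS

We begin with the null limit, pass to local alternatives, and end with the choice of diffusion time. The proofs follow in the same order in Appendices B to D.

### 3.1 RANK-ADAPTIVE NULL LIMIT

Under $H_0$, let $\Gamma=\mathbb E\{h(Z_1,Z_2)h(Z_1,Z_2)^\top\}$.

**Theorem 3.1** (Null limit for any vanishing cutoff)**.** *Let $P=Q$ and let $\Gamma$ have rank $r\ge1$. Then*
$$\frac{S_n}{\sqrt{\log n}}\Rightarrow N_L(0,\Gamma),\qquad \|\widehat G_n-\Gamma\|_2=O\{(\log n)^{-1/2}\}.\tag{2}$$
*Whenever $\kappa_n\to0$,*
$$\mathbb P(\widehat r_n=r)\to1,\qquad Q_n^{\mathrm{RA}}\Rightarrow\chi_r^2,$$
*and the rejection probability tends to $\alpha$.*

By Markov's inequality, (2) gives $\|\widehat G_n-\Gamma\|_{\mathrm{op}}=O_{\mathbb P}\{(\log n)^{-1/2}\}$. Theorem 3.1 therefore contains every conclusion of Anonymous (2026, Theorem 3.4). It omits their hypothesis $\kappa_n\sqrt{\log n}\to\infty$ and even allows $\kappa_n=0$.

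The rate reflects the influence of a single observation. Changing $Z_j$ moves a later increment $D_i$ by $O(i^{-1})$, while $D_i$ has size $O(i^{-1/2})$ in $L^2$. Its outer product thus moves by $O(i^{-3/2})$. These changes sum to $O(j^{-1/2})$, and their squares sum over $j$ to $O(\log n)$. Table 1 lists the steps that are replaced.

Table 1: Ingredients of the two proofs of the null limit.

| Task | Anonymous (2026) | This paper |
|---|---|---|
| Moments | Second moments and a Hilbert-space fourth-moment bound (Lemma E.1) | Second moments |
| Covariance rate | Cross-covariance operators, covariances of conditional variances, a second martingale (Lemma J.1) | One resampling bound |
| Gaussian limit | Martingale limit theorem with predictable variation, cited | Bounded-increment version with observed variation, proved in Appendix A |
| Rank and inverse | Weyl, Davis–Kahan, resolvent identity (Lemma J.2) | Restriction to the range of $\Gamma$ |

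### 3.2 LOCAL ALTERNATIVES

Let the laws $P_n,Q_n$ depend on $n$, with the kernels fixed. Put $w_{n\ell}=\mathbb E\zeta_\ell(Z_1)$, and let $d_n=(\|w_{n\ell}\|^2)_{\ell\le L}$ be the vector of squared MMDs. Let $\tilde h$ be the contrast built from the centered features $\zeta_\ell-w_{n\ell}$, and put $\Gamma_n=\mathbb E\{\tilde h(Z_1,Z_2)\tilde h(Z_1,Z_2)^\top\}$.

**Theorem 3.2** (Noncentral limit)**.** *Let $\Gamma_n\to\Gamma$ and $nd_n/\sqrt{\log n}\to b\in[0,\infty)^L$. Then*
$$\frac{S_n}{\sqrt{\log n}}\Rightarrow N_L(b,\Gamma),\qquad\|\widehat G_n-\Gamma_n\|_2=O\{(\log n)^{-1/2}\}.\tag{3}$$
*Suppose also that $r=\operatorname{rank}\Gamma\ge1$, $\kappa_n\to0$, $\kappa_n\sqrt{\log n}\to\infty$ and $|\Gamma_n-\Gamma|=o(\kappa_n)$. Then $\mathbb P(\widehat r_n=r)\to1$ and $Q_n^{\mathrm{RA}}\Rightarrow\chi^2_r(b^\top\Gamma^+b)$.*

Anonymous (2026, Theorem 3.5) require $\kappa_n(\log n)^{1/4}\to\infty$, because their local covariance bound has order $(\log n)^{-1/4}$. The rate in (3) admits their default null cutoff $(\log n)^{-1/4}$, provided $\Gamma_n$ converges faster than that cutoff.

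**Corollary 3.3** (One scale)**.** *Let $L=1$, $\Gamma_n\to\Gamma>0$ and $T_n=S_n/\widehat\Sigma_n^{1/2}$, with $0/0=0$. If $nd_n/\sqrt{\log n}\to b<\infty$, then $T_n\Rightarrow N(b/\sqrt\Gamma,1)$. If $nd_n/\sqrt{\log n}\to\infty$ and $nd_n=o(\log n)$, then $T_n\to\infty$ in probability.*

This is their Theorem 3.2.

### 3.3 DIFFUSION TIME AND EFFICIENCY

Take the single kernel $p_a(x,y)=\sum_{j\ge0}e^{-a\lambda_j}\varphi_j(x)\varphi_j(y)$, where $(\lambda_j,\varphi_j)$ are the Laplace–Beltrami eigenpairs. The series converges uniformly for each $a>0$ (Grigor'yan, 2009). For a law $P_0$ and a direction $(\theta_j)_{j\ge1}$, put $c_{jk}=\operatorname{Cov}_{P_0}(\varphi_j,\varphi_k)$ and
$$A(a)=\sum_{j\ge1}e^{-a\lambda_j}\theta_j^2,\qquad N(a)=\sum_{j,k\ge1}e^{-a(\lambda_j+\lambda_k)}c_{jk}^2,\qquad\mathcal E(a)=\frac{A(a)}{2\sqrt{N(a)}}.$$
Along the local alternatives of Anonymous (2026, Section 3.2), $b$ is proportional to $A(a)$ and $\Gamma=4N(a)$. The shift in Corollary 3.3 is then proportional to $\mathcal E(a)$. Let $\bar\lambda_{\rm sig}(a)$ be the mean of $\lambda_j$ weighted by the terms of $A(a)$. Let $\bar\lambda_{\rm noise}(a)$ be the mean of $(\lambda_j+\lambda_k)/2$ weighted by the terms of $N(a)$.

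**Proposition 3.4** (Efficiency criterion)**.** *Suppose $A$ is finite on $(0,\infty)$, as holds when $\theta_j=\int\varphi_j\,\mathrm d\nu$ for a finite signed measure $\nu$. Wherever $A(a)N(a)>0$,*
$$(\log\mathcal E)'(a)=\bar\lambda_{\rm noise}(a)-\bar\lambda_{\rm sig}(a).$$

This is the identity in their Theorem 3.3, whose other assertions follow by integration and the chain rule. The calculation is theirs. We shorten only its justification, which needs no bounds on derivatives of the heat kernel.

## 4 CONCLUDING REMARKS

The rank-adaptive null limit uses three properties of the contrast: symmetry, boundedness and degeneracy. It therefore holds for any vector of kernels with these properties. Boundedness is what lets second moments suffice, and we do not treat the unbounded kernels allowed in the single-kernel theory of Chatterjee and Ramdas (2026).

For a fixed null law, sampling error cannot create variance outside the range of $\Gamma$, so the cutoff has no first-order asymptotic role. It can still matter in finite samples and in floating-point arithmetic. It also matters under local alternatives, where $\Gamma_n$ may have larger rank than its limit.

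## A PRELIMINARY TOOLS

Both lemmas and their proofs are classical. We include them so that the main argument can be checked without consulting other sources.

**Lemma A.1** (Efron–Stein, without the factor $1/2$)**.** *Let $F$ be a bounded measurable matrix-valued function of independent variables $Z_1,\dots,Z_n$. Let $F^{(j)}$ be its value when $Z_j$ is replaced by an independent copy. Then $\|F-\mathbb EF\|_2^2\le\sum_{j=1}^n\|F-F^{(j)}\|_2^2$.*

*Proof.* The differences $\mathbb E(F\mid\mathcal F_j)-\mathbb E(F\mid\mathcal F_{j-1})=\mathbb E(F-F^{(j)}\mid\mathcal F_j)$ are orthogonal and sum to $F-\mathbb EF$. Conditional expectation is a contraction in $L^2$. □

**Lemma A.2** (McLeish, bounded increments)**.** *For each $n$, let $\xi_2,\dots,\xi_n$ be real martingale differences with $|\xi_i|\le\epsilon_n$, for constants $\epsilon_n\to0$. If $\sum_i\xi_i^2$ tends in probability to a constant $v\ge0$, then $\sum_i\xi_i\Rightarrow N(0,v)$.*

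*Proof.* Replace $\xi_i$ by zero when $\sum_{j<i}\xi_j^2>v+1$. This preserves the martingale property and, with probability tending to one, changes nothing. It ensures $\sum_i\xi_i^2\le v+2$ once $\epsilon_n\le1$. For fixed real $t$, the product $\Pi=\prod_i(1+\mathrm it\xi_i)$ then has mean one and modulus at most $e^{t^2(v+2)/2}$. Since $e^{\mathrm ix}=(1+\mathrm ix)e^{-x^2/2+O(|x|^3)}$ near zero, the bounded variable $e^{\mathrm it\sum_i\xi_i}-e^{-t^2v/2}\Pi$ tends to zero in probability. Taking expectations gives $\mathbb Ee^{\mathrm it\sum_i\xi_i}\to e^{-t^2v/2}$. □

## B PROOF OF THE RANK-ADAPTIVE NULL LIMIT

**Lemma B.1** (Row averages of a degenerate contrast)**.** *Let $Z_1,\dots,Z_n$ be i.i.d. Let $h$ be a symmetric measurable $\mathbb R^L$-valued function satisfying $|h|\le K$ and (1). The law and $h$ may depend on $n$, with $K$ and $L$ fixed. Put $\Gamma_n=\mathbb E\{h(Z_1,Z_2)h(Z_1,Z_2)^\top\}$. Then, for $2\le i\le n$,*
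$$\mathbb E(D_iD_i^\top)=\frac{\Gamma_n}{i-1},\qquad\|D_i\|_2\le\frac K{\sqrt{i-1}},\tag{4}$$
*and*
$$\|\widehat G_n-\Gamma_n\|_2\le19K^2\,\frac{\sqrt{1+\log n}}{\log n}.\tag{5}$$
*If $\Gamma_n\to\Gamma$, then $S_n/\sqrt{\log n}\Rightarrow N_L(0,\Gamma)$.*

*Proof. Step 1: second moments.* Given $Z_i$, the vectors $h(Z_i,Z_j)$, $j<i$, are independent and centered. This gives the identity in (4), and its trace gives the bound.

*Step 2: resample one observation.* Replace $Z_j$ by an independent copy. Increments with $i<j$ do not change, the increment $D_j$ moves by at most $2K$, and each $D_i$ with $i>j$ moves by at most $2K/(i-1)$. Both the old and the new increments satisfy (4). Since $|uu^\top-vv^\top|\le|u-v|\,(|u|+|v|)$, the triangle inequality gives
$$\|\widehat\Sigma_n-\widehat\Sigma_n^{(j)}\|_2\le\frac{4K^2}{\sqrt{j-1}}+\sum_{i>j}\frac{4K^2}{(i-1)^{3/2}}\le\frac{4K^2(\sqrt2+3)}{\sqrt j}\le\frac{18K^2}{\sqrt j},$$
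where the first term is absent for $j=1$. By Lemma A.1,
$$\|\widehat\Sigma_n-\mathbb E\widehat\Sigma_n\|_2\le18K^2\sqrt{1+\log n}.$$
By (4), $\mathbb E\widehat\Sigma_n=\Gamma_n\sum_{m=1}^{n-1}m^{-1}$, which is within $|\Gamma_n|\le K^2$ of $\Gamma_n\log n$. This proves (5).

*Step 3: Gaussian limit.* Fix $c\in\mathbb R^L$. By (1) and symmetry, $\xi_i=c^\top D_i/\sqrt{\log n}$ are martingale differences for $(\mathcal F_i)$. They are bounded by $K|c|/\sqrt{\log n}$, and (5) gives $\sum_i\xi_i^2=c^\top\widehat G_nc\to c^\top\Gamma c$ in probability. Apply Lemma A.2 and the Cramér–Wold device. □

*Proof of Theorem 3.1.* Lemma B.1 with $\Gamma_n=\Gamma$ gives (2).

If $\Gamma c=0$, then (4) gives $c^\top D_i=0$ almost surely. Taking $c$ through a basis of the null space shows that, almost surely, every $D_i$ lies in the range of $\Gamma$. Let the columns of the $L\times r$ matrix $U$ be an orthonormal basis of that range, and put
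$$B_n=U^\top\widehat G_nU,\qquad W_n=U^\top S_n/\sqrt{\log n},\qquad\Lambda=U^\top\Gamma U.$$
Then $\widehat G_n=UB_nU^\top$ almost surely, so its eigenvalues are those of $B_n$ together with $L-r$ zeros.

By (2), $W_n\Rightarrow N_r(0,\Lambda)$ and $B_n\to\Lambda$ in probability. Since $\Lambda$ is positive definite and $\kappa_n\to0$, the matrix $B_n-\kappa_nI$ is positive definite with probability tending to one. On that event,
$$\widehat r_n=r,\qquad Q_n^{\mathrm{RA}}=W_n^\top B_n^{-1}W_n.$$
Slutsky's theorem gives $Q_n^{\mathrm{RA}}\Rightarrow\chi_r^2$. The rejection probability is $\mathbb P(Q_n^{\mathrm{RA}}>\chi^2_{r,1-\alpha})+o(1)$, which tends to $\alpha$. □

Anonymous (2026) also observe that $c^\top D_i$ vanishes in null directions. They use this for the degenerate case of the Gaussian limit; here it settles the rank and the inverse.

## C PROOFS FOR LOCAL ALTERNATIVES

*Proof of Theorem 3.2. Step 1: center the contrast.* As in Anonymous (2026), we use the Hoeffding decomposition. Put $g(z)=\mathbb Eh(z,Z_1)$, so that $g_\ell(z)=\langle\zeta_\ell(z),w_{n\ell}\rangle$ and $\mathbb Eg(Z_1)=d_n$. Then
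$$\tilde h(z,z')=h(z,z')-g(z)-g(z')+d_n$$
is symmetric, degenerate and bounded by $4K$. Lemma B.1 applies to the quantities $\tilde D_i,\tilde S_n,\tilde\Sigma_n$ built from $\tilde h$. Two applications of Cauchy–Schwarz give
$$|g(z)|^2\le\sum_\ell h_\ell(z,z)\,d_{n\ell}\le K|d_n|=:\eta^2.$$

*Step 2: bound the remainder.* The vectors $e_i=g(Z_i)-d_n$ are independent and centered, with $\|e_i\|_2\le\eta$. Moreover,
$$D_i-\tilde D_i=g(Z_i)+\frac1{i-1}\sum_{j<i}g(Z_j)-d_n=d_n+e_i+\frac1{i-1}\sum_{j<i}e_j.$$
The last expression and $\sum_{i=2}^n(i-1)^{-1/2}\le2\sqrt n$ give
$$\|S_n-\tilde S_n-(n-1)d_n\|_2\le\eta\sqrt n+\sum_{i=2}^n\frac\eta{\sqrt{i-1}}\le3\eta\sqrt n.\tag{6}$$
The middle expression gives $|D_i-\tilde D_i|\le3\eta$. Hence, by (4) for $\tilde h$,
$$\|\widehat\Sigma_n-\tilde\Sigma_n\|_2\le\sum_{i=2}^n3\eta\,(2\|\tilde D_i\|_2+3\eta)\le48K\eta\sqrt n+9n\eta^2.\tag{7}$$
Since $n\eta^2=O(\sqrt{\log n})$, the bound in (6) is $o(\sqrt{\log n})$ and the bound in (7) is $O(\sqrt{\log n})$. Lemma B.1 now yields (3).

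*Step 3: replace the cutoff by a continuous function.* Let $3\beta$ be the least positive eigenvalue of $\Gamma$. By (3) and the conditions on $\kappa_n$, the event $|\widehat G_n-\Gamma|\le\kappa_n\le\beta$ has probability tending to one. Weyl's inequality says that corresponding ordered eigenvalues of two symmetric matrices differ by at most the operator norm of their difference (Bhatia, 1997). On this event, therefore, $\widehat G_n$ has $r$ eigenvalues at least $2\beta$ and the rest in $[0,\kappa_n]$. In particular, $\widehat r_n=r$.

Choose a continuous $f$ with $f(x)=0$ for $x\le\beta$ and $f(x)=1/x$ for $x\ge2\beta$. Then $f(\Gamma)=\Gamma^+$, and $f(\widehat G_n)=(\widehat G_n)^+_{\kappa_n}$ on the same event. The map $B\mapsto f(B)$ is continuous on symmetric matrices, by uniform polynomial approximation on compact intervals. Thus $Q_n^{\mathrm{RA}}\Rightarrow W^\top\Gamma^+W$ with $W\sim N_L(b,\Gamma)$.

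With $U$ and $\Lambda$ as in Appendix B, this limit equals $|\Lambda^{-1/2}U^\top W|^2$. The Gaussian vector $\Lambda^{-1/2}U^\top W$ has covariance $I_r$, and its mean has squared norm $b^\top\Gamma^+b$. □

*Proof of Corollary 3.3.* The bounds (6) and (7) hold for any $d_n$, and $n\eta^2=o(\log n)$ in both regimes. With Lemma B.1 they give $\{S_n-(n-1)d_n\}/\sqrt{\log n}\Rightarrow N(0,\Gamma)$ and $\widehat\Sigma_n/\log n\to\Gamma$ in probability. Both claims follow. □

## D PROOF OF THE EFFICIENCY CRITERION

*Proof of Proposition 3.4.* If $\theta_j=\int\varphi_j\,\mathrm d\nu$, then $A(a)\le\iint p_a\,\mathrm d\nu\,\mathrm d\nu<\infty$. Also $c_{jk}^2\le(P_0\varphi_j^2)(P_0\varphi_k^2)$, so $N(a)\le\{\int p_a(x,x)\,P_0(\mathrm dx)\}^2<\infty$.

Both series thus have the form $\sum_mv_me^{-a\mu_m}$ with $v_m,\mu_m\ge0$, and both are finite for all $a>0$. Such a series may be differentiated termwise, because $\mu e^{-a\mu}\le\epsilon^{-1}e^{-\epsilon\mu}$ for $a\ge2\epsilon>0$. Hence $A'/A=-\bar\lambda_{\rm sig}$ and $N'/N=-2\bar\lambda_{\rm noise}$. Substituting into $(\log\mathcal E)'=A'/A-N'/(2N)$ proves the identity. □
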